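# Hardness of Robust Optimal Design for the Multinomial Logit Model, with Applications to Best Assortment Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study experimental design for the multinomial logit (MNL) model when the parameter is known only to lie in a finite list. Lee and Oh (2026) compute designs over assortments of at most $K$ out of $N$ items at a single nominal parameter, which they obtain from a warm-up phase. We determine how much efficiency an algorithm must give up once that parameter is unavailable. For both minimax G-optimality and Bayesian D-optimality, a design within a factor $O(K^2/t^2)$ of optimal can be computed with $N^{O(t)}$ operations, up to polynomial factors. Under Gap-ETH, this trade-off is tight up to constants in both the ratio and the exponent. In polynomial time, pairwise comparisons give ratio $O(K^2)$, and ratio $K^{2-\varepsilon}$ is impossible unless $\mathrm{P}=\mathrm{NP}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this remains true when the dimension and the parameter norm are polylogarithmic in $K$. In dimension four, every constant ratio is already NP-hard. As an application, we prove the same $K^{2\pm o(1)}$ threshold for the number of samples that a fixed design needs to identify the best assortment.

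## 1. Introduction

We study how to choose informative assortments for an MNL model before its parameter has been located. A customer's choice reveals little when one offered item is much more attractive than the others. Whether an assortment is a good experiment therefore depends on the parameter that the experiment is meant to estimate.

Lee and Oh (2026) deal with this dependence in two stages. They first explore until all utilities are known to constant accuracy, and then compute a *locally* G-optimal design at the resulting estimate. For the second stage they give an exact integer program and a polynomial-time relaxation. The first stage ignores the choice probabilities, and its length scales with a constant $1/\kappa$ that can be exponential in the utility range.

A natural improvement would be to optimize one design for all plausible parameters at once. This is common practice in discrete choice experiments, where the design criterion is averaged over a finite list of draws from a prior. The optimization remains convex in the design, so one might expect an efficient method to survive the change.

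We show that it does not, and we determine the loss. Under parameter uncertainty, assortments of size $K$ can be $\Theta(K^2)$ times more informative than pairs, because a different pair can lead the assortment under each parameter. No polynomial-time algorithm can be guaranteed to recover even a factor $K^{\varepsilon}$ of this gain, unless $\mathrm{P}=\mathrm{NP}$.

The paper makes three contributions.

- **A tight statistical–computational trade-off.** Assortments of size $t$ give a design within $O(K^2/t^2)$ of optimal (Theorem 3.1). Under Gap-ETH, this is the best possible for the running time, up to constants (Theorem 3.2).

- **Hardness with few features.** The $K^{2-\varepsilon}$ barrier persists with polylogarithmic dimension and parameter norm. For G-optimality it persists when $1/\kappa$ is polynomial in $K$ (Theorem 3.3). Four features suffice to rule out every constant ratio (Theorem 3.4).

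- **Best assortment identification.** The optimal sample size of a fixed design can be matched within a factor $O(K^2\log|\Theta|)$ in polynomial time, where $\Theta$ is the parameter list. A factor $K^{2-\varepsilon}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.1).

## 2. Related Work

**Optimal design for choice models.** Huber and Zwerina (1996) identified utility balance as a source of information, and Sándor and Wedel (2001) developed Bayesian choice designs. See Chaloner and Verdinelli (1995) and Kessels et al. (2006) for the criteria. Such designs are usually found by exchange heuristics or simulated annealing (Mao and Kessels, 2026). Thekumparampil et al. (2024) and Lee and Oh (2026) analyze Frank–Wolfe methods over subsets, with one information matrix per subset.

Non-adaptive MNL experiments with other objectives are studied by Chierichetti et al. (2026) and Ahmadnejadsaein et al. (2026). Hardness results for linear design, such as that of Bansal and Xu (2026), concern integral selections from an explicit list of experiments. Our designs are fractional. We know of no earlier inapproximability result for robust MNL design.

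**Mixtures of MNL models.** Maximizing revenue under a mixture of MNL models is NP-hard (Bront et al., 2009). Désir et al. (2022) prove inapproximability nearly linear in the number of segments, by a reduction from independent set. We borrow their idea that an attractive item can mask a neighboring vertex.

Their result does not transfer directly. A design mixes many assortments and must inform every parameter, so one good assortment does not yield a good design. Information also requires two items of similar utility, which is the source of our exponent 2.

**Hardness of covering problems.** We use several established constructions:

- conflict graphs of proof systems (Feige et al., 1996) and randomized products (Berman and Schnitger, 1992);
- symmetrization by translations (Khanna et al., 2000; Codenotti et al., 1998; Godsil and Rooney, 2017);
- random permutations of a 3-coloring (Goldreich et al., 1991), used to obtain uniform covers as in Feige and Kilian (1998) and Feige et al. (2002).

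Our contribution is their conversion into MNL information matrices, with a squared gap and in low dimension.

## 3. Robust Optimal Design for MNL Model

### 3.1. Notations

We write $[n]=\{1,\dots,n\}$ and use $\succeq$ for the Loewner order. The standard basis vectors are $e_1,e_2,\dots$, and $e_0=0$. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

### 3.2. MNL Model and Robust Design Criteria

**MNL model.** Item $i\in[N]$ has a feature vector $a_i\in\mathbb R^d$ with $\|a_i\|\le1$. We cover both models of Lee and Oh (2026), with capacity $K\ge2$.

- *Without an outside option*, the feasible family is $\mathcal S=\{S:2\le|S|\le K\}$, and we set $\bar S=S$.
- *With an outside option*, it is $\mathcal S=\{S:|S|\le K\}$, and we set $\bar S=S\cup\{0\}$ and $a_0=0$.

Alternative $i\in\bar S$ is chosen with probability $p_i=p(i\mid S,\theta)\propto\exp(a_i^\top\theta)$. We assume that the feature differences span $\mathbb R^d$. The Fisher information is the covariance of the chosen feature:

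$$
I_\theta(S)=\sum_{\{i,i'\}\subseteq\bar S}p_ip_{i'}\,(a_i-a_{i'})(a_i-a_{i'})^\top. \tag{1}
$$

A *design* is a distribution $\pi$ on $\mathcal S$. Its information matrix and local G-value are

$$
M_\theta(\pi)=\mathbb E_{S\sim\pi}I_\theta(S),\qquad
g_\theta(\pi)=\max_{S\in\mathcal S}\operatorname{tr}\big(M_\theta(\pi)^{-1}I_\theta(S)\big).
$$

Averaging the trace over $S\sim\pi$ shows that $g_\theta(\pi)\ge d$.

**Robust criteria.** Let $\Theta$ be a finite list of parameters of norm at most $B$. The *minimax G-value* and the *Bayesian D-error* are

$$
\mathcal G(\pi)=\max_{\theta\in\Theta}g_\theta(\pi),\qquad
\mathcal D(\pi)=\exp\Big(-\frac1{d|\Theta|}\sum_{\theta\in\Theta}\log\det M_\theta(\pi)\Big).
$$

Both are infinite if some $M_\theta(\pi)$ is singular. The *ratio* of a design is its criterion value divided by the minimum over all designs. Both criteria scale inversely with information, so a design of ratio $\lambda$ needs $\lambda$ times as many observations to match the optimum.

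**Computational conventions.** An instance $\mathcal I$ consists of $K$, the features and $\Theta$. An algorithm outputs the support and weights of a design. Upper bounds count arithmetic operations, including elementary functions. Lower bounds are in the Turing model, with rational inputs of length $|\mathcal I|$. All hard instances have polynomially bounded utilities.

### 3.3. Designs on Small Assortments

**Theorem 3.1 (Upper bound).** *Let $2\le t\le K$. In either model and for either criterion, a design of ratio at most*

$$
19\,\frac{K(K-1)}{t(t-1)}
$$

*can be computed with $N^{O(t)}\operatorname{poly}(d,|\Theta|)$ operations.*

The algorithm optimizes over designs whose assortments have at most $t$ items. For $t=2$ it runs in polynomial time and offers at most two items at once. The proof is in Appendix B.1.

### 3.4. Matching Lower Bounds

The next three theorems hold in both models and for both criteria. Gap-ETH is stated in Appendix A.

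**Theorem 3.2 (Tight trade-off).**

*(a) Under Gap-ETH, there are absolute constants $c>0$ and $t_0$ with the following property. For all fixed integers $K\ge t\ge t_0$, no algorithm with running time $O(|\mathcal I|^{ct})$ guarantees ratio $cK^2/t^2$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees ratio $K^{2-\varepsilon}$ for any fixed $\varepsilon>0$.*

**Discussion of Theorem 3.2.** Part (a) matches Theorem 3.1 along the whole trade-off curve. In particular, a ratio independent of $K$ requires a running-time exponent linear in $K$, as in exhaustive enumeration. The bound applies to every method, including lifted relaxations and integer programs stopped early. The difficulty comes from having several parameters: for a single parameter, Appendix B.1 approximates the Frank–Wolfe oracle within a factor 9 in polynomial time.

**Theorem 3.3 (Polylogarithmic dimension and norm).** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains ratio $K^{2-\varepsilon}$ with probability $2/3$, even on instances with*

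$$
N,|\Theta|=K^{O(1)},\qquad d,B=(\log K)^{O(1)}.
$$

*For the criterion $\mathcal G$, one may further require that $B=O_\varepsilon(\log^2K)$ and that all utilities have absolute value $O_\varepsilon(\log K)$.*

**Discussion of Theorem 3.3.** Let $U=\max_{i,\theta}|a_i^\top\theta|$. The constant $\kappa$ of Lee and Oh (2026) is the least value of $p_ip_0$, and it satisfies $1/\kappa\le(K+1)^2e^{3U}$. Taking $\varepsilon=1$ therefore rules out the G-ratios $e^{cU}$ and $\kappa^{-c}$ for an absolute $c>0$.

Conversely, $e^{-2U}I_0(S)\preceq I_\theta(S)\preceq e^{2U}I_0(S)$. The locally optimal design at $\theta=0$ thus has G-ratio at most $e^{4U}$. As a function of $U$, efficient use of the list $\Theta$ can improve only the constant in this exponent.

**Theorem 3.4 (Four features).** *Let $d=4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a constant ratio. Unless NP has quasi-polynomial-time algorithms, none guarantees ratio $\exp((\log K)^{1-\varepsilon})$ for any fixed $\varepsilon>0$.*

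**Proof overview.** Take a left and a right copy of a graph, with one item per vertex. For each left vertex $u$ and right vertex $v$, create a parameter under which $u$ and $v$ have nearly equal utility. Their neighbors lie far above them, and all other vertices lie far below. No other left–right pair is close in utility.

An assortment then measures the left–right contrast only if it contains $u$ and $v$ and none of their neighbors. Two independent sets of size $k$ do so for $k^2$ parameters. If no independent set has more than $s$ vertices, no assortment does so for more than $s^2$. We apply this to graphs that, on yes-instances, are covered uniformly by large independent sets. The proofs are in Appendices B.2–B.6.

**Remark 3.5 (Exact ties are unnecessary).** Moving a parameter by at most 1 changes each information matrix by a factor of at most $e^2$ in the Loewner order. The lower bounds therefore persist if each point of $\Theta$ is replaced by a unit ball, or by a distribution on that ball.

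## 4. Best Assortment Identification with a Fixed Design

We now use the model with an outside option. Item $i$ has revenue $r_i\in[0,1]$. We assume that the maximizer $S^\star(\theta)$ of $\sum_{i\in S}r_i\,p(i\mid S,\theta)$ is unique for each $\theta\in\Theta$, and that it is not the same for all $\theta$.

Assortments are drawn independently from a design $\pi$, and one choice is observed from each. Let $T(\pi)$ be the least sample size at which some decision rule returns $S^\star(\theta)$ with probability at least $3/4$ under every $\theta\in\Theta$. The rule may use unlimited computation. Write $T^\star=\min_\pi T(\pi)$.

**Theorem 4.1 (Sample complexity of computable designs).**

*(a) A design with $T(\pi)=O(K^2\log|\Theta|)\,T^\star$ can be computed in polynomial time.*

*(b) Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains $T(\pi)\le K^{2-\varepsilon}T^\star$ with probability $2/3$. This holds even when $|\Theta|$ and $1/\kappa$ are polynomial in $K$, and $d$ and $B$ are polylogarithmic in $K$.*

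**Discussion of Theorem 4.1.** The loss in the design criteria is thus a loss in actual samples. This is consistent with the guarantee of Lee and Oh (2026), whose design is chosen after the warm-up responses are observed. It gives a computational reason to keep that round of adaptivity: without it, a near-optimal sampling distribution cannot be found efficiently. The proof is in Appendix C.

## 5. Conclusion

Under standard complexity assumptions, robust MNL design has polynomial-time approximation threshold $K^{2-o(1)}$, and enumerating small assortments gives the optimal trade-off between time and efficiency. Our lower bounds are worst-case over finite parameter lists. They do not cover a single Gaussian prior or the full ball $\{\|\theta\|\le B\}$. Those cases remain open, as does the exact exponent in the dependence on $U$.

## A. Results Used from the Literature

*Gap-ETH* asserts the following for some $\delta,\gamma>0$. No randomized $O(2^{\delta n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

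**Fact A.1 (Chalermsook et al., 2020).** Under Gap-ETH, there are $\delta>0$ and $t_0$ such that the following holds for all fixed $k\ge t\ge t_0$. No $O(\nu^{\delta t})$-time algorithm distinguishes $\nu$-vertex graphs with a $k$-clique from those with no $t$-clique.

**Fact A.2 (Håstad, 1999; Zuckerman, 2007).** For every $\varepsilon>0$, approximating the clique number of a $\nu$-vertex graph within $\nu^{1-\varepsilon}$ is NP-hard.

**Fact A.3 (Petrank, 1994; Feige et al., 2002).** For some $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.

**Fact A.4 (Raz, 1998).** Suppose a two-prover game has value at most $1-\gamma'$ and answer sets of bounded size. Its $q$-fold parallel repetition has value at most $2^{-c_0q}$, where $c_0\in(0,1]$ depends only on $\gamma'$ and the size bound.

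**Fact A.5 (Johnson–Lindenstrauss lemma; Achlioptas, 2003).** Given $n\ge2$ vectors and $\epsilon\in(0,1)$, let $\Pi$ be a random sign matrix with $h_0=\lceil C\epsilon^{-2}\log n\rceil$ rows. With probability at least $0.99$, all pairs $x,y$ of the vectors, including $x=y$, satisfy
$$|\langle\Pi x,\Pi y\rangle/h_0-\langle x,y\rangle|\le\epsilon\|x\|\|y\|.$$

## B. Supplementary Material for Section 3

### B.1. Proof of Theorem 3.1

Let $\lambda=K(K-1)/(t(t-1))$ and $\mathcal T=\{S\in\mathcal S:|S|\le t\}$.

**Step 1: Subsampling.** Given $S$, let $S'$ be a uniformly random $t$-subset, with $S'=S$ if $|S|\le t$. Each pair of alternatives in $\bar S$ survives with probability at least $1/\lambda$. Removing items increases the remaining choice probabilities. Hence (1) gives

$$
\mathbb E\,I_\theta(S')\succeq I_\theta(S)/\lambda\qquad\text{for every }\theta. \tag{2}
$$

Let $\mathcal P$ be the set of designs on $\mathcal T$ whose weights are all at least $1/(2|\mathcal T|)$. Subsample an optimal design and mix it equally with the uniform design on $\mathcal T$. The result lies in $\mathcal P$ and has ratio at most $2\lambda$.

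**Step 2: Evaluating the G-value.** Fix $\theta$ and $M=M_\theta(\pi)\succ0$. For $S\in\mathcal S$, let $i^\star$ be the alternative of largest utility in $\bar S$, with ties broken by index. Define

$$
\delta_i=(a_i-a_{i^\star})^\top M^{-1}(a_i-a_{i^\star}),\qquad
f(S)=\sum_{i\in\bar S}p_i\delta_i,\qquad
\hat g_\theta(\pi)=\max_{S\in\mathcal S}f(S).
$$

For fixed $i^\star$, maximizing $f$ is a linear-fractional program over a cube with a cardinality constraint. This polytope is integral, so $\hat g_\theta(\pi)$ and a maximizer can be computed in polynomial time. We claim that

$$
g_\theta(\pi)\le\hat g_\theta(\pi)\le9g_\theta(\pi). \tag{3}
$$

The first inequality holds because a variance is at most the second moment about any point.

For the second, fix $S$ and scale the weights $w_i\propto e^{a_i^\top\theta}$ so that $w_{i^\star}=1$. If the other alternatives have total weight below 1, then $p_{i^\star}>1/2$. Keeping only the pairs in (1) that contain $i^\star$ gives $\operatorname{tr}(M^{-1}I_\theta(S))\ge f(S)/2$.

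Otherwise, sort the other alternatives by decreasing $\delta_i$ and take the shortest prefix of total weight $W\ge1$. Then $W<2$, and the weighted mean of $\delta_i$ on the prefix is at least $f(S)$. Let $S'$ consist of the items among $i^\star$ and this prefix. Its total weight, including any outside option, is at most $2+W$. Therefore

$$
\operatorname{tr}(M^{-1}I_\theta(S'))\ge\frac{W}{(2+W)^2}f(S)\ge\frac{f(S)}9,
$$

which proves (3).

**Step 3: Optimization.** The functions $\hat{\mathcal G}=\max_\theta\hat g_\theta$ and $\log\mathcal D$ are convex on $\mathcal P$. For $\pi\in\mathcal P$ and $S\in\mathcal T$, we have $I_\theta(S)\preceq2|\mathcal T|M_\theta(\pi)$. Together with (2) and (3), this gives $\hat{\mathcal G}\le18\lambda|\mathcal T|d$. It also bounds the subgradient coordinates of the two functions by $2|\mathcal T|\hat{\mathcal G}$ and $2|\mathcal T|$, respectively.

Projected subgradient descent therefore minimizes either function to additive error 1 in $\operatorname{poly}(|\mathcal T|,d)$ steps. Since $\min\mathcal G\ge1$, the resulting ratios are at most $18\lambda+1$ and $2e\lambda$. ∎

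### B.2. From Tie Systems to MNL Instances

All our reductions pass through the following structure.

**Definition B.1 (Tie system).** A tie system consists of:

- a set $X$ of items, with types $\tau(x)\in\{0,\dots,J\}$ and vectors $\psi_x\in\mathbb Q^h$ of norm at most 1;
- a set $\Omega$ of scenarios, with vectors $\phi_\omega\in\mathbb Q^{h+J}$;
- a positive integer *level* $\ell_\omega(x)$ for each scenario and item.

Let $\Sigma\ge20$ be an integer bounding $|X|,|\Omega|,h,J$ and all $\|\phi_\omega\|$, and set $L=\lceil10\log\Sigma\rceil$. We require two properties.

**(T1)** In scenario $\omega$, each $j\in[J]$ has a designated level occupied by exactly two items, one of type 0 and one of type $j$. They form the *target pair* of $(\omega,j)$. Every other level contains items of at most one type.

**(T2)** $\big|\phi_\omega^\top(\psi_x,e_{\tau(x)})-\ell_\omega(x)\big|\le1/L$ for all $\omega$ and $x$.

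The system is *simple* if every undesignated level contains at most one item.

A set *serves* $(\omega,j)$ if it contains the target pair and no item of higher level in scenario $\omega$. A *$\rho$-cover* is a distribution on subsets of $X$ of size between 2 and $K$ that serves every $(\omega,j)$ with probability at least $\rho$.

**The MNL instance.** Set $d=h+J$ and

$$
a_x=\tfrac12(\psi_x,e_{\tau(x)}),\qquad
\theta_\omega=2L\phi_\omega,\qquad
B=2L\big\lceil\max_\omega\|\phi_\omega\|\big\rceil\le\Sigma^3.
$$

Let $\Theta=(\theta_\omega)_{\omega\in\Omega}$. Add *calibration items* $o_0,\dots,o_h$, where $o_l$ has feature $e_l/B$. Give these items, and the outside option if present, type 0 and level 0.

Every alternative on level $\ell$ has utility within 1 of $L\ell$. In any assortment, the total probability of the alternatives below the highest level present is thus at most

$$
(2\Sigma+3)e^{2-L}\le\zeta:=\Sigma^{-8}. \tag{4}
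$$

The count allows for one further level-0 item, which is added in Appendix C.

For a design $\pi$, let $v(\pi)$ be the largest fraction of $\Omega\times[J]$ served by one assortment in its support, or $1/(|\Omega|J)$ if that is larger. Put $\chi=1$ for a simple system and $\chi=B^2$ otherwise.

**Lemma B.2.** *If the system has a $\rho$-cover, then every design $\pi$ satisfies*

$$
\frac{\mathcal G(\pi)}{\min\mathcal G}\ge\frac{c}{1+\rho h\chi}\cdot\frac{\rho}{v(\pi)},
\qquad
\frac{\mathcal D(\pi)}{\min\mathcal D}\ge c\Big(\frac{\rho}{v(\pi)}\Big)^{J/d}(h\chi)^{-h/d}.
$$

*Proof.* **Step 1: A basis for each scenario.** Fix $\omega$. Let $b_j$ be the feature difference of the target pair of $(\omega,j)$, with the type-$j$ item first. Its last $J$ coordinates are $e_j/2$.

The vectors $e_1/B,\dots,e_h/B,b_1,\dots,b_J$ form a basis with determinant $B^{-h}2^{-J}$. In particular, the spanning assumption holds. Expressing the features in this basis leaves $g_{\theta_\omega}$ unchanged. It multiplies all information determinants by a number independent of $\omega$ and $\pi$. We may therefore compute both ratios in these coordinates.

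Alternative $i$ now has feature $(y_i,e_{\tau(i)})$, where $\|y_i\|\le3B/2$. The two items of a target pair have the same vector $y$, and $y_{o_l}=e_l$.

**Step 2: Information in one assortment.** The upper $h\times h$ block of $I_{\theta_\omega}(S)$ has trace

$$
\sum_{\{i,i'\}\subseteq\bar S}p_ip_{i'}\|y_i-y_{i'}\|^2\le10\chi. \tag{5}
$$

Indeed, the sum is always at most $9B^2$. In a simple system, two alternatives on the same level satisfy $\|y_i-y_{i'}\|^2\le2$. By (4), the sum is then at most $1+9B^2\zeta\le10$.

Let $P_j$ be the probability of choosing type $j$. Diagonal entry $h+j$ equals $P_j(1-P_j)$, and these $J$ entries sum to at most 1. If $S$ does not serve $(\omega,j)$, then by (T1) its highest level is entirely of type $j$ or has no item of type $j$. Hence

$$
P_j(1-P_j)\le\mathbf 1\{S\text{ serves }(\omega,j)\}+\zeta. \tag{6}
$$

If $S$ does serve $(\omega,j)$, the target items have utilities within 2 of each other and total probability at least $1-\zeta$. By (1),

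$$
I_{\theta_\omega}(S)\succeq c\,e_{h+j}e_{h+j}^\top. \tag{7}
$$

**Step 3: A good design.** Let $\pi^\circ$ draw from the $\rho$-cover with probability $1/2$. Otherwise it offers $\{o_0,o_l\}$ for a uniform $l\in[h]$. On this pair all utilities lie in $[-1,1]$, so its information is at least $c\,e_le_l^\top$. With (7), for every $\omega$,

$$
M_{\theta_\omega}(\pi^\circ)\succeq c\operatorname{diag}\big(\underbrace{1/h,\dots,1/h}_{h},\underbrace{\rho,\dots,\rho}_{J}\big).
$$

Using the trace bounds of Step 2, we obtain

$$
\mathcal G(\pi^\circ)\le C(h\chi+1/\rho),\qquad
\det M_{\theta_\omega}(\pi^\circ)\ge c^dh^{-h}\rho^J. \tag{8}
$$

**Step 4: An arbitrary design.** We may assume that every $M_{\theta_\omega}(\pi)$ is nonsingular. Let $m_{\omega j}$ be its diagonal entry $h+j$. By (6), the average of $m_{\omega j}$ over $(\omega,j)$ is at most $v(\pi)+\zeta\le2v(\pi)$.

Choose $(\omega,j)$ with $m_{\omega j}\le2v(\pi)$, and apply (7) to its target pair. Since $(M^{-1})_{ii}\ge1/M_{ii}$ for $M\succ0$, we get $\mathcal G(\pi)\ge c/v(\pi)$.

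Hadamard's inequality, (5) and the AM–GM inequality give

$$
\Big(\prod_{\omega}\det M_{\theta_\omega}(\pi)\Big)^{1/|\Omega|}\le(10\chi)^h(2v(\pi))^J.
$$

Comparing these two bounds with (8) proves the lemma. ∎

### B.3. From Graphs to Tie Systems

Let $H$ be a graph on $[n]$. Call it *$k$-balanced* if some distribution on independent sets of size $k$ contains each vertex with probability $k/n$.

A *score matrix* for $H$ is an integer matrix $A$ with zero diagonal, positive entries on edges, and negative entries elsewhere. Suppose that $|A_{ux}|<R$ for an integer $R$. Suppose also that we are given vectors $\xi_u,\eta_x\in\mathbb Q^{h_0}$ with

$$
\|\eta_x\|\le1,\qquad|\xi_u^\top\eta_x-A_{ux}|\le\frac1{RL}, \tag{9}
$$

where $L$ is the parameter of the following system.

For $J\ge1$, take $X=[J]\times\{0,1\}\times[n]$, $\Omega=[n]^2$ and $h=2h_0+1$. We call the first two entries of an item its *copy* and its *side*.

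| Item | Type | Level in scenario $(u,u')$ | Vector $\psi$ |
|---|---|---|---|
| $(j,0,x)$ | $0$ | $2R^2j+A_{ux}$ | $\frac12(\eta_x,0,j/J)$ |
| $(j,1,x)$ | $j$ | $2R^2j+RA_{u'x}$ | $\frac12(0,\eta_x,j/J)$ |

Set $\phi_{(u,u')}=2(\xi_u,R\xi_{u'},2R^2J,0)$, where the last block consists of $J$ zeros.

**Lemma B.3 (Squaring the gap).** *This is a tie system, and it is simple if each row of $A$ has distinct entries. From any design $\pi$, one can find in polynomial time an independent set of $H$ of size $s\ge1$ such that*

$$
v(\pi)\le\frac{s^2}{n^2J}.
$$

*Suppose that $H$ is $k$-balanced and $K\ge2k$. Then the system has a $\rho$-cover with $\rho=k^2/(n^2J)$, and:*

*(i) if $h\chi\le Jn^2/k^2$, the G-ratio of $\pi$ is at least $ck^2/s^2$;*

*(ii) if $J=h\lceil\log n\rceil$ and $h\chi\le n^2$, the D-ratio of $\pi$ is at least $ck^2/s^2$.*

*Proof.* The levels of copy $j$ lie strictly within $R^2$ of $2R^2j$. They are therefore positive, and different copies share no level. Two items on opposite sides of one copy share a level only if $A_{ux}=RA_{u'x'}$. Since $|A_{ux}|<R$, both entries must vanish, so $x=u$ and $x'=u'$. This proves (T1) and the claim about simplicity. Property (T2) follows from (9).

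An assortment $S$ can serve $((u,u'),j)$ only if $j$ is the highest copy that it meets. Let $S_0,S_1\subseteq[n]$ be its two sides in that copy. A neighbor of $u$ in $S_0$ would lie above the target pair, so $u$ must be isolated in $H[S_0]$. Likewise, $u'$ must be isolated in $H[S_1]$.

The isolated vertices of an induced subgraph form an independent set. Take the largest such set over the support of $\pi$, or a single vertex if all are empty. If its size is $s$, each assortment in the support serves at most $s^2$ elements of $\Omega\times[J]$.

For the cover, choose $j$ uniformly. Draw two independent sets independently from the balanced distribution, and place them on the two sides of copy $j$. If they contain $u$ and $u'$ respectively, all their other items lie below the target pair. This gives $\rho=k^2/(n^2J)$, so $\rho/v(\pi)\ge k^2/s^2$.

Claim (i) now follows from Lemma B.2. In case (ii), $h/d\le1/\log n$ and $k/s\le n$. Thus

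$$
(k/s)^{2J/d}(h\chi)^{-h/d}\ge(k/s)^2\,n^{-4/\log n}=e^{-4}(k/s)^2,
$$

and Lemma B.2 applies again. ∎

### B.4. Proof of Theorem 3.2

**Step 1: Balancing a clique instance.** Let $F$ be a graph on $[\nu]$ with $\nu\ge3$. Choose a prime $m\in(\nu,2\nu]$, and put $z(i)=(i,i^2,i^3)\in\mathbb Z_m^3$. By Newton's identities, a sum $z(i_1)+z(i_2)+z(i_3)$ determines the multiset $\{i_1,i_2,i_3\}$.

Define $H$ on $\mathbb Z_m^3$, so that $n=m^3$. Two distinct vertices are *nonadjacent* exactly when their difference is $z(i)-z(i')$ for an edge $ii'$ of $F$. If $Q$ is a $k$-clique of $F$, every translate of $z(Q)$ is independent in $H$. A uniformly random translate shows that $H$ is $k$-balanced.

Conversely, an independent set of $H$ yields a clique of $F$ of the same size. Translate the set so that it contains 0. Write each other element as $z(i)-z(i')$ for an ordered edge $(i,i')$. For two such elements, represented by $(i,i')$ and $(j,j')$, independence gives an edge $ll'$ with

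$$
\{i,j',l'\}=\{i',j,l\}\quad\text{as multisets}.
$$

Since $l'\ne l$, either $l'=i'$ or $l'=j$. The first case forces $i=j$ and $j'=l$. The second forces $i'=j'$ and $i=l$. So the two ordered edges agree in one coordinate, and their other entries are adjacent in $F$.

Distinct ordered pairs that pairwise agree in a coordinate must all agree in the same coordinate. This common entry, together with the remaining entries, is the required clique.

**Step 2: The design instance.** Number the vertices of $H$ by $[n]$. For $x\ne u$, let $A_{ux}=x$ on edges and $A_{ux}=-x$ on non-edges. Each row has distinct entries. Taking $\eta_x=e_x$ and $\xi_u$ equal to row $u$ satisfies (9) with no error.

Apply Lemma B.3 with $R=n+1$, $h=2n+1$ and $J=h\lceil\log n\rceil$. Here $\chi=1$, so conditions (i) and (ii) both hold. The instance has size $\nu^{O(1)}$, with an absolute exponent. If $F$ has a $k$-clique and $K\ge2k$, a design of ratio $\lambda$ for either criterion yields a clique of size

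$$
s\ge c_1k/\sqrt\lambda, \tag{10}
$$

where $c_1>0$ is absolute.

**Step 3: Conclusion.** For part (a), take $k=\lfloor K/2\rfloor$ and choose $c<\min\{1/4,c_1^2/9\}$. If $k<t$, then $cK^2/t^2<1$ and there is nothing to prove. Otherwise, by (10), ratio $cK^2/t^2$ finds a $t$-clique whenever $F$ has a $k$-clique. For $c$ small enough and $t_0$ large enough, the total running time contradicts Fact A.1.

For part (b), run the algorithm with $K=2k$ for every $k\le\nu$, and keep the largest clique found. When $k$ is the clique number, (10) gives a clique of size at least $ck^{\varepsilon/2}$. This is an $O(\nu^{1-\varepsilon/2})$-approximation, which implies $\mathrm P=\mathrm{NP}$ by Fact A.2. ∎

### B.5. Proof of Theorem 3.3

Let $F$ be an instance of Fact A.3 with $m$ edges, where $m$ is large. Set

$$
b=\lceil4/\varepsilon\rceil,\qquad k=m^b,\qquad K=2k,\qquad q=\lceil(2/\gamma)\log k\rceil.
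$$

In this subsection, the constants in $O(\cdot)$ may depend on $\varepsilon$.

**Step 1: The conflict graph.** Take $q$ disjoint copies of $F$. Draw $k$ independent *tests*, each consisting of an independent uniform edge from every copy. A *view* is a test together with a proper 3-coloring of its $q$ edges. The vertices of $H$ are the views, so $n=k6^q=k^{O(1)}$. Two views are adjacent if they give different colors to some vertex. In particular, distinct views of one test are adjacent.

Suppose that $F$ is 3-colorable. Fix a proper coloring and permute its colors independently and uniformly in each copy. The $k$ resulting views form an independent set, and each view appears with probability $6^{-q}=k/n$. Thus $H$ is $k$-balanced.

Suppose instead that $F$ is a no-instance, and let $s_0=\lceil4m/\gamma\rceil$. An independent set of size $s_0$ extends to a coloring of all copies that is proper on $s_0$ tests. A fixed coloring is proper on a random test with probability at most $e^{-\gamma q}$. Since $F$ has at most $m$ vertices, such an independent set exists with probability at most

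$$
3^{mq}k^{s_0}e^{-\gamma qs_0}\le\exp(1.1mq-\gamma qs_0/2)\le e^{-0.9mq}. \tag{11}
$$

**Step 2: A bounded score matrix.** In any one copy, the edges of two different tests meet with probability at most $9/m$. The probability that some two tests meet in $3b$ or more copies is therefore at most $k^2(9q/m)^{3b}=o(1)$. Assume that this does not occur.

Let $V_{ux}$ count the vertices colored differently by views $u$ and $x$. Let $E_{ux}$ indicate that they belong to the same test. Define

$$
A_{ux}=2V_{ux}(1-E_{ux})+2E_{ux}-1-\mathbf 1\{u=x\}.
$$

This equals 0 on the diagonal, 1 for distinct views of one test, and $2V_{ux}-1$ otherwise. It is a score matrix for $H$, with $|A_{ux}|<R:=12b$.

**Step 3: A low-dimensional factorization.** The count $V_{ux}$ is the inner product of two indicator vectors indexed by (vertex, color) pairs. One marks the $2q$ pairs used by $x$. The other marks the $4q$ pairs that contradict $u$.

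The terms $E_{ux}$, $1$ and $\mathbf 1\{u=x\}$ are inner products of unit vectors. The product $V_{ux}E_{ux}$ is an inner product of tensor products. Concatenation therefore writes $A_{ux}$ as the inner product of explicit vectors of norm $O(\sqrt q)$.

Fix $\Sigma=n^2$, so that $L=O(\log k)$. Apply Fact A.5 with accuracy $c/(qRL)$, and rescale the two families of vectors reciprocally. With probability at least $0.99$, this gives (9) with

$$
h_0=O(\log^5k),\qquad\|\xi_u\|=O(\log k).
$$

For $\mathcal G$, take $J=1$. Then $d=O(\log^5k)$ and $B=O(\log^2k)$. Every utility has absolute value at most $3R^2L+1=O(\log k)$.

For $\mathcal D$, take $J=h\lceil\log n\rceil$. Then $d=O(\log^6k)$ and $B=O(\log^7k)$.

In both cases $\Sigma$ is a valid size bound. Also, $h\chi$ is polylogarithmic in $k$, while $n^2/k^2=36^q\ge k$. Hence the relevant condition of Lemma B.3 holds.

**Step 4: Conclusion.** Run the assumed algorithm, and accept if the independent set extracted by Lemma B.3 has size at least $s_0$. Reject if Step 2 or Step 3 fails.

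On a yes-instance, ratio $K^{2-\varepsilon}$ gives $s\ge ck^{\varepsilon/2}\ge cm^2\ge s_0$. We therefore accept with probability at least $0.6$. On a no-instance, (11) shows that we accept with probability $o(1)$. Fact A.3 now gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B.6. Proof of Theorem 3.4

**Step 1: The game.** Let $F$ be an instance of Fact A.3 with $m$ edges. A referee sends a uniform edge to one prover and a uniform endpoint of that edge to the other. The first prover returns a proper coloring of the edge, and the second returns a color. They win if they agree at the endpoint.

On a no-instance, the value is at most $1-\gamma/2$. By Fact A.4, the $q$-fold repetition has value at most $2^{-c_0q}$. In the repeated game, encode the questions by integers in $[m^q]$ and the answers by integers in $[Z]$, where $Z=6^q$.

Create a type-0 item $(Q,\alpha)$ for each question and answer of the first prover. Create a type-1 item $(Q',\alpha')$ likewise for the second. A scenario $\omega$ consists of one of the $(2m)^q$ equally likely question pairs $(Q_\omega,Q'_\omega)$ and an answer $\alpha_\omega$ to $Q_\omega$. Let $\alpha'_\omega$ be the answer to $Q'_\omega$ that agrees with it. Let $K$ be the total number of questions.

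**Step 2: Levels.** The function $\Lambda(y)=y(2y+1)$ is injective on the integers and positive except at 0. Define

$$
A_\omega(Q,\alpha)=\alpha-\alpha_\omega-Z\Lambda(Q-Q_\omega),
$$
$$
A'_\omega(Q',\alpha')=\alpha'-\alpha'_\omega-Z\Lambda(Q'-Q'_\omega).
$$

Each function is injective, because its residue modulo $Z$ determines the answer. Each vanishes only at the scenario's own question and answer, and is negative at every other question.

Choose an integer $R=m^{O(q)}$ exceeding all their absolute values. Put

$$
\psi_{(Q,\alpha)}=\big(Q,\ 0,\ R^2+\alpha-Z\Lambda(Q)\big),
$$
$$
\psi_{(Q',\alpha')}=\big(0,\ Q',\ R(\alpha'-Z\Lambda(Q'))\big),
$$
$$
\phi_\omega=\big(4ZQ_\omega,\ 4RZQ'_\omega,\ 1,\ \beta_\omega\big).
$$

Define $\ell_\omega(x)=\phi_\omega^\top(\psi_x,e_{\tau(x)})$. Since $\Lambda(Q-Q_\omega)=\Lambda(Q)-4QQ_\omega+\Lambda(-Q_\omega)$, the type-0 levels are $C_\omega+A_\omega$, where

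$$
C_\omega=R^2+\alpha_\omega+Z\Lambda(-Q_\omega).
$$

Choose the integer $\beta_\omega$ so that the type-1 levels are $C_\omega+RA'_\omega$.

All levels are positive. The only two items that share a level are $(Q_\omega,\alpha_\omega)$ and $(Q'_\omega,\alpha'_\omega)$. Scale all $\psi_x$ into the unit ball by a common factor, and scale the first three coordinates of $\phi_\omega$ inversely. The result is a simple tie system of size $m^{O(q)}$, with $h=3$ and $J=1$. Thus $d=4$.

**Step 3: The gap.** Suppose that $F$ is 3-colorable. Permute a proper coloring independently in the $q$ coordinates, and offer the resulting answer to every question. This set has size $K$ and serves each scenario with probability $\rho=6^{-q}$.

Suppose instead that $F$ is a no-instance. Given an assortment, let each prover answer a question by the largest answer that the assortment contains for it, and arbitrarily if there is none. A scenario is served only if both of its answers are these largest answers. So the assortment serves at most one scenario per question pair, and only for pairs on which the provers win. Also, $1/|\Omega|=(2m)^{-q}\rho$. Every design therefore satisfies

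$$
v(\pi)\le2^{-c_0q}\rho. \tag{12}
$$

On a yes-instance, Lemma B.2 shows that any design satisfying (12) has ratio at least $c\,2^{c_0q/4}$ for both criteria. An algorithm with a smaller ratio thus decides the instance, by checking (12) on its output.

A sufficiently large constant $q$ proves the first claim. For the second, take $q=\lceil\log m\rceil^b$ with an integer $b>1/\varepsilon$. The instance has quasi-polynomial size and $\log K=O(q^{1+1/b})$. Hence $(\log K)^{1-\varepsilon}=o(q)$, as required. ∎

## C. Supplementary Material for Section 4

### C.1. Sample Size and Separation

Let $p$ and $p'$ be the choice distributions on $\bar S$ under $\theta$ and $\theta'$. By Lagrange's identity,

$$
\mathcal H_{\theta,\theta'}(S):=1-\Big(\sum_i\sqrt{p_ip'_i}\Big)^2
=\sum_{\{i,j\}\subseteq\bar S}\Big(\sqrt{p_ip'_j}-\sqrt{p_jp'_i}\Big)^2. \tag{13}
$$

Let $\operatorname{sep}(\pi)$ be the minimum of $\mathbb E_{S\sim\pi}\mathcal H_{\theta,\theta'}(S)$ over pairs in $\Theta$ with different best assortments.

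**Lemma C.1.** *Every design satisfies*

$$
\frac1{8\operatorname{sep}(\pi)}\le T(\pi)\le\frac{3\log(4|\Theta|)}{\operatorname{sep}(\pi)}.
$$

*Proof.* This is the standard testing bound in terms of Hellinger affinity. The affinity of one round is $\mathbb E_\pi\sqrt{1-\mathcal H}$, which lies between $1-\mathbb E_\pi\mathcal H$ and $1-\mathbb E_\pi\mathcal H/2$. Affinities multiply over independent rounds.

Under $\theta$, the probability that $\theta'$ has at least as large a likelihood is at most their affinity. After $T$ rounds, maximum likelihood therefore returns a wrong assortment with probability at most $|\Theta|e^{-T\operatorname{sep}(\pi)/2}$. This proves the upper bound.

A correct rule requires total variation at least $1/2$ between parameters with different best assortments. Their affinity is then at most $\sqrt3/2$. Hence $1-T\operatorname{sep}(\pi)\le\sqrt3/2$, which proves the lower bound. ∎

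We also need a comparison with Fisher information. Suppose that $\Delta_i=a_i^\top(\theta'-\theta)$ lies in $[-2,2]$ for all $i\in\bar S$. Each summand in (13) equals

$$
\frac{p_ip_j\,(e^{\Delta_i/2}-e^{\Delta_j/2})^2}{\sum_lp_le^{\Delta_l}}.
$$

By (1) and the mean value theorem, up to absolute constant factors,

$$
\mathcal H_{\theta,\theta'}(S)\asymp(\theta'-\theta)^\top I_\theta(S)(\theta'-\theta). \tag{14}
$$

### C.2. Proof of Theorem 4.1

**Part (a).** Removing items multiplies the remaining entries of $p$ by a common factor of at least 1, and likewise for $p'$. No surviving summand in (13) decreases. Subsampling two items, as in Appendix B.1, therefore reduces $\operatorname{sep}$ by a factor of at most $\binom K2$.

Each $S^\star(\theta)$ can be computed by linear-fractional programming. Maximizing $\operatorname{sep}$ over designs on assortments of at most two items is then a linear program of polynomial size. Lemma C.1 gives the claim.

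**Part (b).** Take the instance of Appendix B.5 with $J=1$ and an outside option, in its original coordinates. Each $\theta_\omega$ has last coordinate 0.

Add an item $y$ with feature $e_d/n$ and revenue 1. It has utility 0 under every $\theta_\omega$, so we place it on level 0. Give $o_0$ revenue $1/2+1/(8n)$, and give every other item revenue 0. Use the parameter list

$$
\Theta=\{\theta_\omega,\ \theta_\omega+e_d:\omega\in\Omega\}.
$$

All utilities remain $O_\varepsilon(\log K)$, so the size conditions in the theorem hold.

*Best assortments.* Zero-revenue items strictly lower any positive revenue, and $\{o_0\}$ earns less than $1/2$. The revenue of $\{y,o_0\}$ lies strictly between the revenue of $\{y\}$ and $r_{o_0}$.

Under $\theta_\omega$, the set $\{y\}$ earns $1/2<r_{o_0}$, so the best assortment is $\{y,o_0\}$. Under $\theta_\omega+e_d$, it earns at least $1/2+1/(5n)>r_{o_0}$, so the best assortment is $\{y\}$.

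*An arbitrary design.* Let $s$ be the size of the independent set that Lemma B.3 extracts from $\pi$. If $S$ does not serve $\omega$, the last feature coordinates on its highest level differ by at most $1/n$. By (4),

$$
e_d^\top I_{\theta_\omega}(S)e_d\le\mathbf 1\{S\text{ serves }\omega\}+n^{-2}+\zeta.
$$

Average over $\omega$ and $S\sim\pi$, and apply (14). This gives $\operatorname{sep}(\pi)\le Cs^2/n^2$.

*A good design.* Suppose that $F$ is 3-colorable. Let $\pi^\circ$ be the design from Lemma B.2, with $\rho=k^2/n^2$. Consider the two parameters $\theta_\omega$ and $\theta_{\omega'}+e_d$.

If $\omega=\omega'$, then $\pi^\circ$ serves $\omega$ with probability at least $\rho/2$. On that event both target items have probability at least $c$, and their last coordinates differ by $1/2$. By (14), $\mathbb E_{\pi^\circ}\mathcal H\ge c\rho$.

If $\omega\ne\omega'$, the target pairs differ, so some item has different levels in the two scenarios. Its utilities differ by at least $L-2\ge1$, and hence $\|\theta_\omega-\theta_{\omega'}\|\ge1$. Some calibration item $o_l$ therefore has a utility difference between $1/(B\sqrt h)$ and 2 in absolute value. The pair $\{o_0,o_l\}$ is offered with probability $1/(2h)$. By (14),

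$$
\mathbb E_{\pi^\circ}\mathcal H\ge\frac{c}{h^2B^2}\ge c\rho,
$$

since $h$ and $B$ are polylogarithmic in $k$ and $\rho\le1/k$.

*Conclusion.* On a yes-instance, $\operatorname{sep}(\pi^\circ)\ge ck^2/n^2$. Lemma C.1 then gives

$$
\frac{T(\pi)}{T^\star}\ge\frac{c\,k^2}{s^2\log n}.
$$

Ratio $K^{2-\varepsilon}$ would force $s\ge cm^2/\sqrt{\log n}\ge s_0$. On a no-instance, (11) gives $s<s_0$ with probability $1-o(1)$. As in Appendix B.5, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
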